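# BURL: Budgeted Uncertainty Reinforcement Learning and the Exact Constant of Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that wants to be sure of missing nothing has to pay for that assurance. In tabular reinforcement learning (RL) the order of this price is known, but its value is not. We determine the leading constant of the minimax high-probability regret in the three standard episodic models, for large state and action spaces and high confidence. With $S$ states, $A$ actions, horizon $H$, $K$ episodes and failure probability $\delta$, the minimax regret of time-inhomogeneous MDPs is
$$(1+o(1))\sqrt{H^3SAK\log(1/\delta)/6}.$$
For time-homogeneous MDPs it is $(1+o(1))H\sqrt{SAK\log(1/\delta)/2}$, and the factor $H$ disappears when the total reward is at most one. The same constants govern policy identification. They are attained by `BURL`, a value-iteration algorithm that pays an inverse-count bonus out of a fixed budget.

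## 1 Introduction

How much regret must an agent accept in order to fail with probability at most $\delta$? Since Azar et al. (2017), the answer for tabular MDPs has been known up to constants and logarithms, and Zamir et al. (2026) have recently removed the logarithms from the expected regret. The constant has remained open. It decides whether planning carries any statistical cost beyond testing each state-action pair as if it were a bandit arm.

Existing analyses are too coarse for this question. Optimism in every episode needs a union bound over pairs and counts. Summing the bonuses loses a further factor, and so does the reuse of an unlucky sample in every later estimate.

Our starting point is `EUBRL` (Ma & Lee, 2025). It weights epistemic uncertainty by a probability that is itself proportional to the uncertainty, so its exploration term decays as the inverse of the visit count. Such a bonus gives only *quasi-optimism* (Lee & Oh, 2025), meaning that values may be underestimated by a controlled amount. Regret then splits into a shortfall, inversely proportional to the scale of the bonus, and a cost of paying the bonus, proportional to that scale. We show that both parts can be made tight at once.

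We propose `BURL`, for **B**udgeted **U**ncertainty **RL**. Each state-action pair holds an account that receives a deposit in every episode and pays out a bonus at every visit. Our contributions are as follows.

- We prove a finite-sample regret bound with leading term $\sqrt{\tfrac12AK\log(1/\delta)\sum_sU(s)^2}$, where $U(s)$ bounds the return from state $s$.
- We prove lower bounds that match it, constant included, in the three standard episodic models.
- We show that identifying a good policy has the same constant as minimizing regret.

We know of no earlier result that identifies these constants for MDPs. The bounds match asymptotically, when $A$ is large and $\log(1/\delta)\gg\log^2H$. Theorem 3 gives the full conditions.

## 2 Preliminary

An episodic MDP has $S$ states, $A\ge2$ actions, a horizon $H$ and a fixed initial state $s_1$. We write $i=(s,a)$ for a pair. Playing $i$ produces a reward $R\ge0$ and a next state $s'$ from an unknown joint law, with mean reward $r_i$ and transition vector $P_i$. The value functions $V_h^\pi,V_h^\star,Q_h^\star$ are defined as usual and vanish at $h=H+1$. We fix a deterministic optimal policy $\pi^\star$.

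The agent knows an **envelope** $U:\mathcal S\to[1/H,1]$. Under every policy, the total reward of $H$ steps started at $s$ is almost surely at most $U(s)$. We write $U_i=U(s)$ for $i=(s,a)$, and
$$\Sigma:=\sum_iU_i^2,\qquad L:=\log\frac1\delta,\qquad \ell:=\log(eH),\qquad \Lambda:=\log\frac{20S^2AHK}{\delta}.$$
The letter $C$ denotes an absolute constant that may change between occurrences.

### 2.1 Standard Models

- **Bounded total reward.** The law is time-homogeneous and $U\equiv1$.
- **Homogeneous.** The law is time-homogeneous and each reward lies in $[0,1]$. Dividing rewards by $H$ gives $U\equiv1$.
- **Inhomogeneous.** The law may depend on the step $h$ and each reward lies in $[0,1]$. Divide rewards by $H$ and treat each $(s,h)$ as a state, with $U(s,h)=(H-h+1)/H$. After step $H$, move to one extra absorbing state with no reward and $U=1/H$.

### 2.2 Metrics

A learner that plays $\pi_1,\dots,\pi_K$ incurs
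$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^\star(s_1)-V_1^{\pi_k}(s_1)\big).$$
The **minimax regret** $\mathfrak R(K,\delta)$ of a model is the infimum of all $x$ such that some learner has $\Pr(\mathrm{Regret}(K)>x)\le\delta$ on every MDP of the model.

The **minimax accuracy** $\mathfrak E(K,\delta)$ is defined in the same way for $V_1^\star(s_1)-V_1^{\hat\pi}(s_1)$, where $\hat\pi$ is a possibly mixed policy returned after $K$ episodes. Learners know $K$ and $\delta$. Returning the uniform mixture of $\pi_1,\dots,\pi_K$ shows that
$$K\,\mathfrak E(K,\delta)\le\mathfrak R(K,\delta).\tag{1}$$

## 3 Methodology

### 3.1 From Guidance to a Budget

The guided reward of `EUBRL` is $(1-P_U)\hat r+P_U\mathcal E$, where both $P_U$ and the uncertainty $\mathcal E$ scale as $n^{-1/2}$ after $n$ visits. Its exploration term thus has the form $c/n$.

This is what one obtains by spreading a fixed budget $c$ over $n$ visits. However, paying $c/n$ at the $n$-th visit costs about $c\log n$ in total. We enforce the budget literally. A pair receives $\beta_i$ per episode and never pays out more than it has received. If it is visited at a steady rate, $n$ times in $k$ episodes, its bonus settles at $\beta_ik/n$, which recovers the inverse-count shape.

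### 3.2 Stages and Accounts

Fix $\rho\in(0,1/4]$ and set
$$m_0=\lceil H/\rho^2\rceil,\qquad m_{j+1}=\lceil(1+\rho)m_j\rceil .$$
Each pair goes through its own stages $j=0,1,\dots$. Stage $j$ ends with the first episode by whose end the pair has been visited at least $m_j$ times within that stage. Let $\hat r_{ij},\hat P_{ij}$ be the empirical means of the first $m_j$ samples of the stage.

A pair has **level** $j$ if stage $j$ is its last completed stage, and level $-1$ if it has completed none. At level $j$ we use only the samples of stage $j$. The number of visits made at level $j\ge0$ is at most
$$m_{j+1}+H\le(1+3\rho)m_j.\tag{2}$$
So each block of samples is relied on for about as many visits as it contains.

The deposit of pair $i$ is
$$\beta_i=\beta U_i^2,\qquad\text{where}\qquad \beta=\sqrt{\frac{L+\ell^2/\rho^2}{8\Sigma K}}.$$
Number the episodes that the pair spends at level $j\ge0$ by $t=1,2,\dots$, and let $I_t$ count its visits in episode $t$. Starting from $b_0=I_0=0$, its bonus in episode $t$ is
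$$b_t=\Big(1-\frac{I_{t-1}}{\rho m_j}\Big)b_{t-1}+\frac{\beta_i}{\rho m_j}.\tag{3}$$
We write $b_i^k$ for the bonus of pair $i$ in the $k$-th episode overall.

Two offsets protect small samples and affect only lower-order terms. They are built from
$$\zeta_j=\sqrt{\frac1{2m_j}\log_+\frac{K}{SAm_j}},\qquad \Gamma=\frac{SH\Lambda}{\rho},$$
where $\log_+=\max\{\log,0\}$.

### 3.3 Algorithm

> **Algorithm 1 (`BURL`).** For each episode $k=1,\dots,K$:
>
> 1. Update the bonuses by (3).
> 2. Set $V_{H+1}^k=0$. For $h=H,\dots,1$, set $Q_h^k(i)=1$ if $i$ has level $-1$. If $i$ has level $j\ge0$, set
> $$Q_h^k(i)=\min\Big\{1,\ \hat r_{ij}+\hat P_{ij}V_{h+1}^k+b_i^k+\zeta_j+\frac{3\Gamma}{m_j}\Big\}.$$
> Then set $V_h^k(s)=\max_aQ_h^k(s,a)$.
> 3. Play the greedy policy $\pi_k$. Raise the level of every pair whose stage has ended, and reset its account.

Each episode requires one pass of value iteration, and no variance is estimated.

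## 4 Theoretical Analysis

This section addresses two questions: **(1)** what a budget buys, and **(2)** whether any learner can do better. All proofs are in the appendices.

### 4.1 Regret Decomposition

Let $D_h^k=(V_h^\star-V_h^k)_+$ and $W_h^k=(V_h^k-V_h^{\pi_k})_+$. Using the terminology of Ma & Lee (2025),
$$\mathrm{Regret}(K)\le\underbrace{\sum_kD_1^k(s_1)}_{\text{quasi-optimism }\mathcal D}+\underbrace{\sum_kW_1^k(s_1)}_{\text{accuracy }\mathcal W}.\tag{4}$$
One deterministic lemma controls both terms.

**Lemma 1 (Budget).** *Suppose pair $i$ spends $n$ episodes at level $j\ge0$. For every pattern of visits and every $y\ge0$,*
$$\text{(a)}\quad\sum_{t=1}^nI_tb_t\le\beta_in,\qquad\qquad\text{(b)}\quad\sum_{t=1}^n(y-b_t)_+\le(1+8\rho)\frac{m_jy^2}{4\beta_i}.$$

Part (b) counts every episode, including those in which the pair is not visited. This matters in an MDP, where decisions at other states can cut off a pair for arbitrarily long. An estimation error $y$ causes a total shortfall proportional to $m_jy^2$, and the negative log-probability of that error is also proportional to $m_jy^2$. The shortfalls of all stages and pairs can therefore share a single allowance $L$.

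Define
$$\mathcal D_{\rm avg}=\frac1{SH}\sum_{k,h,s}D_h^k(s),\qquad \mathrm{Rem}=\frac{\ell}{\rho}\sqrt{SAK}+\sqrt{KL}+\frac{S^2AH\Lambda^2}{\rho^2}.$$
For $K\ge H\Lambda$, the next two lemmas hold on an event $\mathcal A$ of probability at least $1-\delta$, defined in Appendix B.

**Lemma 2 (Cumulative Quasi-Optimism).**
$$\mathcal D+2\rho\,\mathcal D_{\rm avg}\le(1+C\rho)\sqrt{\Sigma KL/8}+C\,\mathrm{Rem}.$$

**Lemma 3 (Accuracy).**
$$\mathcal W-2\rho\,\mathcal D_{\rm avg}\le(1+C\rho)\sqrt{\Sigma KL/8}+C\,\mathrm{Rem}.$$

### 4.2 Upper Bound

**Theorem 1.** *Fix any MDP with envelope $U$, any $K\ge1$, $\delta\in(0,1)$ and $\rho\in(0,1/4]$. With probability at least $1-\delta$, `BURL` satisfies*
$$\mathrm{Regret}(K)\le(1+C\rho)\sqrt{\frac{\Sigma KL}{2}}+C\Big(\frac{\ell}{\rho}\sqrt{SAK}+\sqrt{KL}+\frac{S^2AH\Lambda^2}{\rho^2}\Big).$$

For comparison, when values are scaled to $[0,1]$, the leading term of Lee & Oh (2025) is
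$$41\sqrt{SAK\log(24HSA/\delta)\log(1+KH/(SA))}.$$
In Theorem 1, no term of order $\sqrt K$ contains a logarithm of $S$, $A$ or $K$.

### 4.3 From Bounds to Exact Constants

**Definition 1.** A *testing family* with stakes $u_1,\dots,u_n>0$ is a set of MDPs with the following structure. In each episode the agent moves deterministically to exactly one of $n$ leaves, and it may choose any of them. The only randomness in the environment is a Bernoulli draw with mean $p_a$ at the chosen leaf $a$. The expected return is $v+u_a(p_a-\frac12)$, with $v$ common to all leaves. The family contains every choice of $p\in(0,1)^n$.

**Theorem 2.** *Suppose a model contains a testing family, and let*
$$\Sigma'=\sum_au_a^2,\qquad\kappa=\Big(\frac{\max_au_a^2}{\Sigma'}\Big)^{1/3},\qquad\tau=\frac{2\Sigma'L}{K\min_au_a^2}.$$
*If $\kappa\le1/4$, $L>2$ and $\tau<1$, then*
$$K\,\mathfrak E(K,\delta)\ge(1-\kappa)\sqrt{\frac{1-\tau}{1+\kappa}\cdot\frac{\Sigma'K\big((1-2\kappa)L-1\big)}2}.$$

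The two theorems meet in each standard model. Let $h_0=1+\lceil\log_AS\rceil$, and define $\Psi$ as follows.

| Model | $\Psi$ |
|---|---|
| Bounded total reward | $SA/2$ |
| Homogeneous | $H^2SA/2$ |
| Inhomogeneous | $H^3SA/6$ |

**Theorem 3 (Exact Constants).** *Consider any sequence of parameters along which*
$$S\to\infty,\qquad h_0=o(H),\qquad\log^2(eH)=o(L),\qquad S^3AH^5\Lambda^4=o(K).$$
*For bounded total reward, the second condition may be weakened to $h_0\le H$. Then, in each model,*
$$(1-o(1))\sqrt{1-\tfrac1A}\,\sqrt{\Psi KL}\ \le\ K\,\mathfrak E(K,\delta)\ \le\ \mathfrak R(K,\delta)\ \le\ (1+o(1))\sqrt{\Psi KL}.$$
*In particular, if also $A\to\infty$, then*
$$\mathfrak R(K,\delta)=(1+o(1))\sqrt{\Psi K\log(1/\delta)},\qquad \mathfrak E(K,\delta)=(1+o(1))\sqrt{\Psi\log(1/\delta)/K}.$$

The last two conditions hold for the customary choice $\delta=1/K$ once $K$ grows fast enough. Stated as a sample complexity in the same regime, accuracy $\epsilon$ in the inhomogeneous model costs $(1+o(1))H^3SA\log(1/\delta)/(6\epsilon^2)$ episodes.

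At high confidence, then, an MDP is as hard as a bandit with one arm of range $U(s)$ for each pair $(s,a)$, and no harder. The constant $1/6$ is the product of the $1/2$ in Theorem 1 and the $1/3$ in $\sum_{h\le H}h^2\sim H^3/3$.

## 5 Related Works

**Minimax RL.** Azar et al. (2017) and Zhang et al. (2024) attain the minimax order up to logarithms, and Domingues et al. (2021) give lower bounds of that order. Zamir et al. (2026) obtain expected regret $O(\sqrt{H^3SAK})$ for large $K$, and policy identification that is optimal up to constants in some regimes. These results do not identify the constant. The preprint arXiv:2612.21737 reports that horizon-free RL is harder than contextual bandits, which suggests that the $\sqrt{SAK}$ term of Theorem 1 needs some growing factor. Our lower bound is a careful use of standard tools, namely the trees of Domingues et al. and the change of measure of Garivier et al. (2019). The main novelty is the upper bound.

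**Inverse-Count Bonuses.** Such bonuses appear in Kolter & Ng (2009) and, for controlling regret tails in bandits, in Simchi-Levi et al. (2022). Lee & Oh (2025) introduced quasi-optimism, and Ma & Lee (2025) carried it to Bayesian and discounted RL. Lee & Oh (2026) bound the whole regret distribution, with logarithmic losses in MDPs. Their results allow adversarial initial states, which ours do not. For bandits, Hassidim et al. (2020) attain the sample complexity $A\log(1/\delta)/(2\epsilon^2)$ asymptotically and prove it optimal among elimination algorithms.

**Algorithmic Ingredients.** Slowly growing stages that discard old samples come from Zhang et al. (2020). The offset $\zeta_j$ is the MOSS bonus of Audibert & Bubeck (2009), which Zamir et al. adapt to RL. A bonus that grows while a pair is idle goes back to Dyna-Q+ (Sutton, 1990). The steady state of (3) resembles the bias term of Exp3.P (Auer et al., 2002).

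## 6 Conclusion

Paying an inverse-count bonus from a fixed budget makes quasi-optimism tight to leading order. This gives the exact constant of minimax regret and of policy identification in the standard episodic models, for large action spaces and high confidence. For fixed $A$, our bounds differ by the factor $\sqrt{A/(A-1)}$. We do not determine the constant for fixed $\delta$ or for expected regret, and we have not optimized the requirement on $K$.

## A Notation and Variance Bounds

For every pair $i$ and every $j\ge0$, draw in advance an independent infinite i.i.d. sequence from the law of $i$. The $n$-th visit in stage $j$ reads the $n$-th entry. This preserves the law of the interaction and defines $(\hat r_{ij},\hat P_{ij})$ for all $(i,j)$, independently across $(i,j)$.

The variable $R+V_{h+1}^\star(s')$ produced by pair $i$ lies in $[0,1]$ and has mean $Q_h^\star(i)$. Let $\sigma_{ih}^2\le1/4$ be its variance, and put
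$$\varepsilon_{ijh}=\hat r_{ij}+\hat P_{ij}V_{h+1}^\star-Q_h^\star(i).$$

We use Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) in the following form. The mean of $m$ i.i.d. variables in $[0,1]$ with variance $\sigma^2$ deviates from its expectation by more than $\sigma\sqrt{2x/m}+x/(3m)$ with probability at most $2e^{-x}$.

Let $X_{ijh}$ be the smallest $x\ge0$ with $|\varepsilon_{ijh}|\le\sigma_{ih}\sqrt{2x/m_j}+x/(3m_j)$. Then $\Pr(X_{ijh}>x)\le2e^{-x}$. Define
$$\lambda=\sqrt{SA/K},\qquad x_j=\lambda^2m_j,\qquad\alpha_j=\sqrt{2m_j}\,\big(\zeta_j+\lambda/\sqrt H\big),$$
$$Z_{ijh}=(X_{ijh}-\alpha_j^2)_+,\qquad Z_{ih}=\sum_{j\ge0}Z_{ijh},$$
$$y_{ijh}=\sigma_{ih}\sqrt{2Z_{ijh}/m_j},\qquad\omega_{ih}=\lambda(\sigma_{ih}^2+1/H).$$

Let $\mu$ be the distribution on $\mathcal S\times[H]$ that equals $(s_1,1)$ with probability $1/(1+2\rho)$ and is uniform otherwise. Run $\pi^\star$ from a state and step drawn from $\mu$, and let $d_h(i)$ be the probability that it plays $i$ at step $h$. Define the deterministic weights
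$$w_{ih}=d_h(i)\,\sigma_{ih}^2/U_i^2.$$

**Lemma 4.**

*(a) $\sum_{i,h}d_h(i)\sigma_{ih}^2\le1/4$.*

*(b) $\sum_hw_{ih}\le1/4$ for every $i$, and $\sum_{i,h}w_{ih}\le2\ell$.*

*(c) Under any policy started at $s_1$, the pairs $i_1,\dots,i_H$ that it plays satisfy $\mathbb E\sum_h\sigma_{i_hh}^2\le1$.*

*Proof.* Under $\pi^\star$, the increments $R_h+V_{h+1}^\star(s_{h+1})-V_h^\star(s_h)$ are martingale differences. So the variance of the return from any state and step equals the expected sum of the remaining $\sigma^2$.

Condition on the first time the trajectory is in a state with $U\le u$. The remaining return lies in $[0,u]$, so its variance is at most $u^2/4$. Hence
$$\sum_{i:\,U_i\le u}\sum_hd_h(i)\sigma_{ih}^2\le u^2/4.$$
Taking $u=1$ gives (a), and taking $u=U_i$ gives the first claim of (b). Taking $u=2^{-n}$ shows that the pairs with $U_i\in(2^{-n-1},2^{-n}]$ have total weight at most 1. At most $1+\log_2H\le2\ell$ such ranges meet $[1/H,1]$, which completes (b).

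For (c), let $Y_h=1-\sum_{t<h}R_t-V_h^\star(s_h)$, which lies in $[0,1]$. Given the history up to the choice of $i_h$, the variable $Y_{h+1}$ has mean at least $Y_h\ge0$ and variance $\sigma_{i_hh}^2$. Thus $\mathbb EY_{h+1}^2\ge\mathbb EY_h^2+\mathbb E\sigma_{i_hh}^2$. Summing over $h$ gives (c). ∎

## B High Probability Events

Assume $K\ge H\Lambda$. Let $i_h^k$ be the pair played at step $h$ of episode $k$, and let $\mathbb E_k$ condition on the earlier episodes. If pair $i$ has level $j\ge0$ in episode $k$, set
$$c_h^k(i)=\min\{1,\ |\varepsilon_{ijh}|+b_i^k+\zeta_j+4\Gamma/m_j\}.$$
At level $-1$, set $c_h^k(i)=1$. Let $c^k=\sum_hc_h^k(i_h^k)\in[0,H]$.

Let $\mathcal A$ be the intersection of the following five events.

- $\mathbf A_1$: for all $i,h,s'$ and $j<K$, we have $X_{ijh}\le\Lambda$ and
$$|\hat P_{ij}(s')-P_i(s')|\le\sqrt{2P_i(s')\Lambda/m_j}+\Lambda/(3m_j).$$
- $\mathbf A_2$: $\ \sum_{i,h}w_{ih}Z_{ih}\le\frac{1+\rho}4\,(L+C\ell^2/\rho^2)$.
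- $\mathbf A_3$: $\ \sum_{i,j}\max_hZ_{ijh}\le C\,(SA\ell^2/\rho+L)$.
- $\mathbf A_4$: $\ \sum_{k,h}\sigma_{i_h^kh}^2\le3K$.
- $\mathbf A_5$: $\ \sum_k\mathbb E_kc^k\le(1+\rho)\big(\sum_kc^k+H\Lambda/\rho\big)$.

Every stage lasts at least one episode, so $\mathbf A_1$ covers all levels that occur.

**Lemma 5.** *Each of these events fails with probability at most $\delta/5$.*

*Proof.* **Event $\mathbf A_1$.** By Bernstein's inequality and a union bound, the failure probability is at most $2SAK(H+S)e^{-\Lambda}\le\delta/5$.

**Two sums over levels.** We have $\alpha_j^2\ge\log_+(1/x_j)+2x_j/H$, so
$$e^{-\alpha_j^2}\le q_j:=\min\{1,\ x_j,\ H/x_j\},\qquad\Pr(Z_{ijh}>x)\le2q_je^{-x}\quad(x\ge0).$$
Since $x_{j+1}\ge(1+\rho)x_j$, at most $C\ell/\rho$ indices satisfy $1/H\le x_j\le H^2$. Over the remaining indices, $\sum Hq_j$ is bounded by two geometric series and is at most $C/\rho$. Therefore
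$$\sum_jq_j\le C\ell/\rho,\qquad\sum_j\log(1+2Hq_j)\le C\ell^2/\rho.\tag{5}$$
We also use the following fact, obtained by integrating the tail. If $Z\ge0$ and $\Pr(Z>x)\le qe^{-x}$ for all $x\ge0$, then
$$\mathbb Ee^{\theta Z}\le1+\frac{q\theta}{1-\theta}\qquad(0<\theta<1).\tag{6}$$

**Event $\mathbf A_2$.** Take $\theta=1/(1+\rho)$. Independence across $j$, with (5) and (6), gives
$$\log\mathbb Ee^{\theta Z_{ih}}\le\sum_j2q_j/\rho\le J:=C\ell/\rho^2.$$
For fixed $i$, the numbers $4w_{ih}$ sum to at most 1 by Lemma 4(b). Hölder's inequality therefore yields
$$\mathbb E\exp\Big(4\theta\sum_hw_{ih}Z_{ih}\Big)\le\prod_h\big(\mathbb Ee^{\theta Z_{ih}}\big)^{4w_{ih}}\le\exp\Big(4J\sum_hw_{ih}\Big).$$
Distinct pairs are independent, so Lemma 4(b) gives $\mathbb E\exp\big(4\theta\sum_{i,h}w_{ih}Z_{ih}\big)\le e^{8\ell J}$. By Markov's inequality, with probability at least $1-\delta/5$,
$$\sum_{i,h}w_{ih}Z_{ih}\le\frac{1+\rho}4\big(8\ell J+L+\log5\big).$$

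**Event $\mathbf A_3$.** A union bound over $h$ and (6) give $\mathbb E\exp(\frac12\max_hZ_{ijh})\le1+2Hq_j$. These maxima are independent across $(i,j)$. By (5) and Markov's inequality, their sum is at most $CSA\ell^2/\rho+2\log(5/\delta)$ with probability at least $1-\delta/5$.

**Events $\mathbf A_4$ and $\mathbf A_5$.** For adapted $Y_k\in[0,H]$ and real $\eta$, convexity gives
$$\mathbb E_ke^{\eta Y_k/H}\le\exp\big((e^\eta-1)\mathbb E_kY_k/H\big).$$
By Markov's inequality, with probability at least $1-\delta/5$,
$$\eta\sum_kY_k\le(e^\eta-1)\sum_k\mathbb E_kY_k+H\Lambda.$$
For $\mathbf A_4$, take $\eta=1$ and $Y_k=\sum_h\sigma^2_{i_h^kh}$, and use Lemma 4(c) and $H\Lambda\le K$. For $\mathbf A_5$, take $\eta=-\rho$ and $Y_k=c^k$, and use $\rho/(1-e^{-\rho})\le1+\rho$. ∎

**Lemma 6.** *On $\mathbf A_1$, for all $i,h$, all $j<K$ and all $f:\mathcal S\to[-1,1]$,*
$$|\varepsilon_{ijh}|\le\zeta_j+\omega_{ih}+y_{ijh}+\Gamma/m_j,\tag{7}$$
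$$|\varepsilon_{ijh}|\le\rho/(8SH)+2\Gamma/m_j,\tag{8}$$
$$|(\hat P_{ij}-P_i)f|\le(\rho/H)\,P_i(f^2)+\Gamma/m_j.\tag{9}$$

*Proof.* The linear term in the definition of $X_{ijh}$ is at most $\Lambda/(3m_j)\le\Gamma/m_j$. For (7), use $\sqrt{X_{ijh}}\le\alpha_j+\sqrt{Z_{ijh}}$ and
$$\sigma_{ih}\sqrt{2/m_j}\;\alpha_j=2\sigma_{ih}\zeta_j+2\lambda\sigma_{ih}/\sqrt H\le\zeta_j+\omega_{ih}.$$
For (8), use
$$\sigma_{ih}\sqrt{2\Lambda/m_j}\le\sqrt{\Lambda/(2m_j)}\le\frac{\Gamma}{m_j}+\frac{\Lambda}{8\Gamma}.$$
For (9), the AM–GM inequality bounds the contribution of each $s'$ by
$$\frac\rho HP_i(s')f(s')^2+\frac{H\Lambda}{2\rho m_j}+\frac\Lambda{3m_j}.$$
Summing over the $S$ states completes the proof. ∎

## C Proofs for the Upper Bound

### C.1 The Budget (Lemma 1)

Write $G=\rho m_j$. Then $I_t\le H\le\rho G$, so all $b_t$ are nonnegative and $b_t\ge(1-\rho)b_{t-1}$. Equation (3) reads
$$G(b_t-b_{t-1})=\beta_i-I_{t-1}b_{t-1}.$$
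Summing gives $Gb_n+\sum_{t<n}I_tb_t=\beta_in$. Since $I_n\le G$, this proves (a).

For (b), let $\Phi(b)=\frac G2(y-b)_+^2$. By convexity,
$$\Phi(b_{t-1})-\Phi(b_t)\ge\Phi'(b_t)(b_{t-1}-b_t)=(y-b_t)_+(\beta_i-I_{t-1}b_{t-1}).$$
Moreover,
$$b_{t-1}(y-b_t)_+\le\frac{b_t(y-b_t)_+}{1-\rho}\le\frac{y^2}{4(1-\rho)}.$$
Summing over $t$ and using (2),
$$\beta_i\sum_{t=1}^n(y-b_t)_+\le\frac{Gy^2}2+\frac{(1+3\rho)m_jy^2}{4(1-\rho)}=\frac{m_jy^2}4\Big(1+2\rho+\frac{4\rho}{1-\rho}\Big).$$
The last factor is at most $1+8\rho$ for $\rho\le1/4$. ∎

### C.2 Cumulative Quasi-Optimism (Lemma 2)

Work on $\mathcal A$. Fix $k,h,s$, and let $i=(s,\pi_h^\star(s))$ have level $j$. If $Q_h^k(i)=1$, which includes the case $j=-1$, then $D_h^k(s)=0$. Otherwise,
$$
\begin{aligned}
V_h^\star(s)-V_h^k(s)&\le Q_h^\star(i)-Q_h^k(i)\\
&\le|\varepsilon_{ijh}|-b_i^k-\zeta_j-3\Gamma/m_j+\hat P_{ij}D_{h+1}^k\\
&\le|\varepsilon_{ijh}|-b_i^k-\zeta_j-2\Gamma/m_j+(1+\rho/H)P_iD_{h+1}^k.
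\end{aligned}\tag{10}
$$
The last step uses (9) and $0\le D_{h+1}^k\le1$.

**A uniform bound.** Inserting (8) into (10) gives $D_h^k(s)\le\rho/(8SH)+(1+\rho/H)P_iD_{h+1}^k$ in all cases. Since $(1+\rho/H)^H\le e^\rho\le2$, it follows that
$$D_h^k(s)\le1/S\qquad\text{for all }k,h,s.\tag{11}$$

**The cumulative bound.** Inserting (7) instead gives
$$D_h^k(s)\le\omega_{ih}+(y_{ijh}-b_i^k)_++(1+\rho/H)P_iD_{h+1}^k,$$
where the middle term is read as zero at level $-1$. The number $y_{ijh}$ is constant while $i$ stays at level $j$, so Lemma 1(b) applies to each level. With $\bar D_h=\sum_kD_h^k$, we obtain
$$\bar D_h(s)\le K\omega_{ih}+\frac{1+8\rho}{2\beta}\cdot\frac{\sigma_{ih}^2}{U_i^2}Z_{ih}+(1+\rho/H)P_i\bar D_{h+1}.$$
Unroll this along $\pi^\star$ and average the starting point over $\mu$:
$$\frac{\mathcal D+2\rho\,\mathcal D_{\rm avg}}{1+2\rho}\le e^\rho\Big(K\sum_{i,h}d_h(i)\omega_{ih}+\frac{1+8\rho}{2\beta}\sum_{i,h}w_{ih}Z_{ih}\Big).$$
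By Lemma 4(a), the first term in the parentheses is at most $\frac54\lambda K=\frac54\sqrt{SAK}$. By $\mathbf A_2$, the second is at most $(1+C\rho)(L+C\ell^2/\rho^2)/(8\beta)$. The choice of $\beta$ and the bound $\Sigma\le SA$ give
$$\frac L{8\beta}\le\sqrt{\frac{\Sigma KL}8},\qquad\frac{\ell^2/\rho^2}{8\beta}\le\frac\ell\rho\sqrt{SAK}.$$
This proves the lemma. ∎

### C.3 Accuracy (Lemma 3)

Work on $\mathcal A$. Fix $k,h,s$, let $i$ be the pair that $\pi_k$ plays there, and let $f=V_{h+1}^k-V_{h+1}^\star$. If $i$ has level $j\ge0$, then (9) gives
$$
\begin{aligned}
V_h^k(s)&\le Q_h^\star(i)+\varepsilon_{ijh}+\hat P_{ij}f+b_i^k+\zeta_j+3\Gamma/m_j\\
&\le r_i+P_iV_{h+1}^k+|\varepsilon_{ijh}|+b_i^k+\zeta_j+4\Gamma/m_j+(\rho/H)P_i(f^2).
\end{aligned}
$$
The positive part of $f$ is at most $W_{h+1}^k\le1$, and its negative part is $D_{h+1}^k$. So (11) gives $f^2\le W_{h+1}^k+D_{h+1}^k/S$.

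Subtracting $V_h^{\pi_k}(s)=r_i+P_iV_{h+1}^{\pi_k}$, we get
$$W_h^k(s)\le c_h^k(i)+(1+\rho/H)P_iW_{h+1}^k+\frac\rho{SH}\sum_{s'}D_{h+1}^k(s').$$
This also holds whenever $c_h^k(i)=1$, including at level $-1$, because $W_h^k\le1$. Unrolling along $\pi_k$, summing over $k$ and using $\mathbf A_5$,
$$\mathcal W\le2\rho\,\mathcal D_{\rm avg}+e^\rho(1+\rho)\Big(\sum_kc^k+H\Lambda/\rho\Big).\tag{12}$$

It remains to bound $\sum_kc^k$, which is a sum over actual visits. Visits at level $-1$ contribute at most $SA(m_0+H)\le3SAH/\rho^2$. By (7), a visit at level $j\ge0$ contributes at most
$$b_i^k+2\zeta_j+\omega_{ih}+y_{ijh}+5\Gamma/m_j.$$
By (2), each pair makes at most $2m_j$ visits at level $j$. We sum the five terms separately.

**Bonuses.** By Lemma 1(a), their total is at most
$$K\sum_i\beta_i=\beta\Sigma K\le\sqrt{\Sigma KL/8}+(\ell/\rho)\sqrt{SAK}.$$

**The terms $\zeta_j$.** Using $\log(1/x)\le2x^{-1/2}$ and the geometric growth of $x_j$, their total is at most
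$$SA\sum_j2m_j\zeta_j=\frac{\sqrt2\,SA}\lambda\sum_j\sqrt{x_j\log_+(1/x_j)}\le\frac{2SA}\lambda\sum_{j:\,x_j\le1}x_j^{1/4}\le\frac C\rho\sqrt{SAK}.$$

**The terms $\omega_{ih}$.** By $\mathbf A_4$, their total is at most $\lambda(3K+K)=4\sqrt{SAK}$.

**The terms $y_{ijh}$.** By Cauchy–Schwarz, $\mathbf A_4$ and $\mathbf A_3$, their total is at most
$$\sqrt{3K}\,\Big(4\sum_{i,j}\max_hZ_{ijh}\Big)^{1/2}\le C\Big(\frac\ell\rho\sqrt{SAK}+\sqrt{KL}\Big).$$

**The terms $\Gamma/m_j$.** Any level that occurs satisfies $(1+\rho)^j\le m_j\le KH$, so each pair has at most $3\Lambda/\rho$ levels. The total is at most $6SA\Gamma\Lambda/\rho=6S^2AH\Lambda^2/\rho^2$.

Hence $\sum_kc^k\le\sqrt{\Sigma KL/8}+C\,\mathrm{Rem}$. Substituting into (12) proves the lemma. ∎

### C.4 Regret Analysis (Theorem 1)

If $K<H\Lambda$, then $\mathrm{Regret}(K)\le K\le\mathrm{Rem}$. Otherwise $\Pr(\mathcal A)\ge1-\delta$ by Lemma 5. On $\mathcal A$, add Lemmas 2 and 3 and apply (4). The terms in $\mathcal D_{\rm avg}$ cancel, and $2\sqrt{\Sigma KL/8}=\sqrt{\Sigma KL/2}$. ∎

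## D Proofs for the Lower Bound and the Exact Constants

### D.1 Testing Families (Theorem 2)

Define $\Delta>0$ by
$$\Delta^2=\frac{1-\tau}{1+\kappa}\cdot\frac{\Sigma'\big((1-2\kappa)L-1\big)}{2K}.$$
Then $4\Delta^2/u_a^2\le\tau<1$ for every $a$. Let $M_0$ have mean $1/2$ at every leaf. Let $M_a$ differ from it only in $p_a=1/2+\Delta/u_a$.

Fix a learner, and write $\Pr_0$ and $\Pr_a$ for the laws of its history and output. Let $n_a$ count the episodes that use leaf $a$, and let $z_a$ be the probability that the returned policy chooses leaf $a$. Since $\sum_a(n_a/K+\kappa z_a)=1+\kappa$, some leaf satisfies
$$\mathbb E_0[n_a/K+\kappa z_a]\le(1+\kappa)u_a^2/\Sigma'.$$
For this leaf, $\mathbb E_0z_a\le2\kappa^2$. By Markov's inequality, the event $F=\{z_a\le\kappa\}$ has $\Pr_0(F)\ge1-2\kappa$.

By the chain rule for relative entropy and $-\log(1-x)\le x/(1-x)$,
$$\mathrm{KL}({\Pr}_0\,\|\,{\Pr}_a)=\frac{\mathbb E_0n_a}2\log\frac1{1-4\Delta^2/u_a^2}\le\frac{2(1+\kappa)K\Delta^2}{(1-\tau)\Sigma'}=(1-2\kappa)L-1.$$
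Data processing applied to the indicator of $F$ gives
$$\mathrm{KL}({\Pr}_0\,\|\,{\Pr}_a)\ge{\Pr}_0(F)\log\frac1{\Pr_a(F)}-\log2.$$
Together these imply $\Pr_a(F)>e^{-L}=\delta$. In $M_a$, the returned policy has suboptimality $\Delta(1-z_a)$, which is at least $(1-\kappa)\Delta$ on $F$. Hence $\mathfrak E(K,\delta)\ge(1-\kappa)\Delta$. ∎

### D.2 The Three Models (Theorem 3)

The middle inequality is (1).

**Upper bound.** Apply Theorem 1 after the reductions of Section 2.1. The reduced MDP has $S'\le2SH$ states, and its $\Lambda$ changes by at most a constant factor. In the first two models $\Sigma=SA$. In the third,
$$\Sigma=\frac A{H^2}\Big(1+S\sum_{u=1}^Hu^2\Big)=(1+o(1))\frac{SAH}3,$$
because $h_0=o(H)$ forces $H\to\infty$.

In all three cases $S'A\le6\Sigma$. Therefore
$$\frac{\mathrm{Rem}}{\sqrt{\Sigma KL}}\le C\Big(\frac\ell{\rho\sqrt L}+\frac1{\sqrt\Sigma}+\frac1{\rho^2}\sqrt{\frac{S^3AH^5\Lambda^4}{KL}}\Big).$$
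By the hypotheses, this tends to zero if $\rho\to0$ slowly enough. Undoing the rescaling multiplies regret by $H$ in the last two models. This gives $\mathfrak R(K,\delta)\le(1+o(1))\sqrt{\Psi KL}$.

**Lower bound.** In each model we build a tree of states rooted at $s_1$. Every non-root node is reached deterministically by one designated action of its parent. Every other action at a node is a leaf.

*Bounded total reward.* Fill an $A$-ary tree breadth-first with $S-1$ nodes, so that all nodes are reached by step $h_0\le H$. A leaf pays its Bernoulli draw and moves to the remaining state, which is absorbing. All other rewards are zero. This is a testing family with unit stakes and
$$\Sigma'\ge(S-1)(A-1).$$

*Homogeneous.* Use the same kind of tree with $S-2$ nodes, and let every action at a node pay $1/2$. The two remaining states are absorbing and pay 1 and 0 per step. A leaf moves to the first if its draw is 1 and to the second otherwise. A leaf played at step $h$ has expected return
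$$h/2+(H-h)p_a=H/2+(H-h)(p_a-\tfrac12).$$
Its stake is $H-h$, so
$$\Sigma'\ge(S-2)(A-1)(H-h_0)^2.$$

*Inhomogeneous.* Keep these rewards and absorbing states, but place $\min\{S-2,A^{h-1}\}$ nodes at each step $h\le H-1$. Each step $h$ with $h_0\le h\le H-1$ has $S-2$ nodes and at most $S-2$ designated actions. It therefore has at least $(S-2)(A-1)$ leaves of stake $H-h$, and
$$\Sigma'\ge(S-2)(A-1)(H-h_0)^3/3.$$

In every case, $\Sigma'/2\ge(1-o(1))(1-1/A)\Psi$ and $\kappa\to0$. All stakes are at least 1 and $\Sigma'\le SAH^3$, so $\tau\le2SAH^3L/K\to0$. Finally, $L\to\infty$. Theorem 2 now gives
$$K\,\mathfrak E(K,\delta)\ge(1-o(1))\sqrt{(1-1/A)\,\Psi KL}.\qquad∎$$
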